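# A CLASSIFICATION OF LINEAR PERTURBATION STRUCTURES FOR SYSTEMS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite systems of linear inequalities whose data are perturbed by any number of independent matrices from a given linear space $\mathcal E$. Let $\tau$ be the least $k$ for which some $k\times k$ compression $Y^T\mathcal EX$ is triangular and traceless, with a diagonal that is not identically zero. We show that Daniel's sufficient rank condition is also necessary for lower semicontinuity of the solution set, in all such systems, if and only if $\tau>2$. The same inequality decides whether lower semicontinuity always implies a Lipschitz estimate between two small perturbations. Solvability under all small perturbations always implies that some one solution can be approximated under all of them if and only if $\tau=\infty$. For fixed $\mathcal E$ with an algebraic basis, and data in a suitable fixed number field, lower semicontinuity and solvability are decidable in polynomial time when $\tau>2$ and $\tau=\infty$, respectively, and are coNP-hard otherwise.

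## 1. Preliminaries

Let $S=\{x\in\mathbb R^n\mid Gx\le g\}$, where the data are real and inequalities between vectors hold componentwise. Put $M=(G,\,-g)$, and let $\hat x$ be $x$ with a last component $1$ appended. Errors in $M$ are seldom arbitrary, since some entries are exact and others come from a common source. We therefore fix a linear space $\mathcal F$ of *admissible* perturbations and study
$$S(\Delta)=\{x\mid (M+\Delta)\hat x\le0\},\qquad \Delta\in\mathcal F .$$
An equation is entered as two opposite inequalities with opposite perturbations.

The system is *locally solvable* if $S(\Delta)\neq\emptyset$ for all small admissible $\Delta$. A point $x$ is *persistent* if $\operatorname{dist}(x,S(\Delta))\to0$ as $\Delta\to0$ in $\mathcal F$. We denote the set of persistent points by $S_*$. The system is *stable* if $S_*=S\ne\emptyset$. It is *Lipschitz stable* if $S\neq\emptyset$ and there are $c,\varepsilon_0>0$ such that
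$$\operatorname{dist}(x,S(\Delta'))\le c\,\|\Delta'-\Delta''\|\,(1+\|x\|)\tag{1.1}$$
whenever $\Delta',\Delta''\in\mathcal F$, $x\in S(\Delta'')$ and $(\|\Delta'\|+\|\Delta''\|)(1+\|x\|)\le\varepsilon_0$.

For nonempty $S$, let $I$ index the *hidden equalities*, that is, the inequalities that are tight throughout $S$. Our starting point is the following condition.

**(R)** The system is locally solvable, and the rank of the submatrix $G_I$ is unchanged by small admissible perturbations.

In our notation, Theorems 4.2 and 4.16 of [Daniel (1973)] give the following.

**DANIEL'S THEOREM.** *Under* (R), *the estimate* (1.1) *holds for $\Delta''=0$. If, in addition, the rows in $I$ are tight throughout $S(\Delta)$ for all small admissible $\Delta$, so that they may be written as equations, then the system is Lipschitz stable.*

Daniel arrived at (R) through examples of instability, and he wanted (1.1) without the additional hypothesis. This raises three questions. When is (R) the exact criterion for stability? When does stability imply (1.1)? What remains of $S$ when stability fails?

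The answers depend on the way errors enter the data. Let $\mathcal E$ be any linear space of real matrices. We call the system *of type $\mathcal E$* if, for some fixed matrices $P_j$ and $Q_j$, finite in number,
$$\mathcal F=\Big\{\sum_jP_jE_jQ_j\ \Big|\ E_j\in\mathcal E\Big\}.\tag{1.2}$$
Thus the system may contain several independent blocks of errors with the structure $\mathcal E$, placed in any way. Every system is of type $\mathcal F$.

**DEFINITION 1.3.** A *tie of order $k$* in $\mathcal E$ is a pair of matrices $X,Y$, each with $k$ columns, such that $Y^TEX$ is upper triangular with zero trace for every $E\in\mathcal E$, and has a nonzero diagonal entry for some $E\in\mathcal E$. The least order of a tie is denoted by $\tau(\mathcal E)$, and $\tau(\mathcal E)=\infty$ if there is none.

Always $\tau\ge2$. We shall prove the following classification. Positive entries hold for every system of type $\mathcal E$. Negative entries are established for every $\mathcal E$ in the row.

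| | Stability implies (R) | Stability implies (1.1) | Deciding stability | Local solvability implies $S_*\ne\emptyset$ | Deciding local solvability |
|---|---|---|---|---|---|
| $\tau=2$ | no | no | coNP-hard | no | coNP-hard |
| $2<\tau<\infty$ | yes | yes | polynomial | no | coNP-hard |
| $\tau=\infty$ | yes | yes | polynomial | yes | polynomial |

In statements about complexity, and only there, $\mathcal E$ is fixed and has a basis with algebraic entries. The input $M,P_j,Q_j$ is taken over a fixed real number field containing those entries and, if $\tau<\infty$, the entries of one tie of least order. Such a field exists because the real algebraic numbers are real closed. The rationals suffice for the explicit examples in § 2. Linear programming over a fixed number field takes polynomial time [Adler and Beling (1994)].

When all perturbations are admissible, stability was characterized in [Robinson (1975)], and for linear programs in [Robinson (1977)]. Conditions for Hoffman's constant to remain bounded under perturbation, which bear on (1.1), are given in [Luo and Tseng (1994)]. The structured theories of [Peña (2003)] and [Lewis (2004)] concern full independent blocks and solvability for every right-hand side. For inequalities with independent interval coefficients, solvability of every instance implies a common solution [Rohn and Kreslová (1994)]; see [Horáček, Hladík and Černý (2016)] for the complexity of interval problems. Local solvability with polynomial dependence on parameters is studied in [Bresler, Guo and Polyanskiy (2022)], where the dividing line is the number of parameters.

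The closest algebraic results concern spaces spanned by matrices of rank one. For these, maximality of rank is certified by a subspace [Lovász (1989)], which can be computed by a generalized Wong sequence [Ivanyos, Karpinski, Qiao and Santha (2015)]. We borrow this certificate in Theorem 4.2(e). Our spaces need not contain any matrix of rank one, and we know of no earlier classification of the structures for which the above implications hold.

Below, $\|\cdot\|$ is the largest absolute entry of a vector or matrix, $|\cdot|$ is the Euclidean norm, and $N^{\#}$ is the pseudo-inverse of $N$. An expression such as $p^T\mathcal FV=0$ means that $p^T\Delta v=0$ for all $\Delta\in\mathcal F$ and $v\in V$. In § 2 we collect facts about $S$ and about ties. The negative entries of the table are proved in § 3 and the positive ones in § 4.

## 2. On the structure of $S$ and of $\mathcal E$

Suppose that $S\neq\emptyset$, and put $N=M_I$. Note that $N$ includes the column of constant terms.

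**PROPOSITION 2.1.** *Some $x^\circ\in S$ satisfies strictly all the inequalities outside $I$. There is a vector $p$ with positive components such that $p^TN=0$. The vectors $\hat x$, $x\in S$, span $\ker N$.*

*Proof.* The point $x^\circ$ and a positive $p$ with $p^TG_I=0$ are obtained in [Daniel (1973), § 2]. Since $N\hat x^\circ=0$, we also have $p^TN=0$. Every vector of $\ker N$ near $\hat x^\circ$ is a multiple of some $\hat x$ with $x\in S$, which gives the last assertion. ∎

**LEMMA 2.2.** *If $\operatorname{rank}(N+\Delta_I)=\operatorname{rank}N$ for all small admissible $\Delta$, then* (R) *holds and the system is Lipschitz stable.*

*Proof.* The left and right null spaces of a matrix of constant rank vary continuously. Thus $N+\Delta_I$ has a null vector near $\hat x^\circ$, which after normalization gives a point of $S(\Delta)$. The equations $(N+\Delta_I)\hat x=0$ are therefore consistent, so deleting the last column does not change their rank. This proves (R).

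The matrix $N+\Delta_I$ also has a positive left null vector near $p$. Hence the rows in $I$ are tight throughout $S(\Delta)$, and the second part of Daniel's theorem applies. ∎

We now turn to $\mathcal E$. It is called *transitive* if $p^T\mathcal Ev=0$ implies $p=0$ or $v=0$.

**PROPOSITION 2.3.** (a) *For any spaces $\mathcal E_j$ we have $\tau(\sum_jP_j\mathcal E_jQ_j)\ge\min_j\tau(\mathcal E_j)$. In particular, $\tau(\mathcal F)\ge\tau(\mathcal E)$ in* (1.2). *Transposition does not change $\tau$.*

(b) *A transitive space has $\tau=\infty$.*

*Proof.* Let $X,Y$ be a tie in the sum. For each $j$, the matrices $Y^TP_jE_jQ_jX$ are triangular and traceless, and for some $j$ their diagonal is not identically zero. That gives a tie in $\mathcal E_j$. For the transpose, exchange $X$ and $Y$ and reverse the order of their columns.

In any tie, at least two diagonal entries, say the $i$th and $j$th with $i<j$, are not identically zero. The columns $X_i$ and $Y_j$ are then nonzero, while $Y_j^T\mathcal EX_i=0$. This proves (b). ∎

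Each row of the table occurs.

*Spaces with $\tau=\infty$.* The $1\times1$ matrices are transitive, so every space spanned by matrices of rank one has no tie. Examples are the matrices with a given zero pattern, Toeplitz matrices, Hankel matrices, and the weighted Laplacians of a graph. Complex numbers, written as real $2\times2$ matrices, are also transitive. This covers independent complex errors and, by the real Fourier transform, circulants. Finally, the $r\times s$ matrices of rank one form a projective variety of dimension $r+s-2$. A generic space of dimension at least $r+s-1$ is therefore transitive, although it contains no matrix of rank one if its dimension is at most $(r-1)(s-1)$.

*Spaces with $\tau=2$.* After a change of sign, a tie of order two is a compression $\left(\begin{smallmatrix}a&b\\0&a\end{smallmatrix}\right)$ with $a\not\equiv0$. One occurs in the multiples of any matrix of rank at least two. One also occurs in the skew-symmetric matrices, the symmetric matrices with zero diagonal, and the triangular Toeplitz matrices, in each case of order at least two.

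*Spaces with $\tau=k$.* For $k\ge2$, let $\mathcal E$ consist of the traceless upper triangular $k\times k$ matrices. Clearly $\tau\le k$. A matrix orthogonal to $\mathcal E$ is a multiple of the identity plus a strictly lower triangular matrix. If its rank is less than $k$, it is orthogonal to all upper triangular matrices. For a tie of order less than $k$, this applies to $YX^T$ and to each $Y_jX_i^T$ with $i<j$. We would then have a tie in the space of all upper triangular matrices, which has none.

The absence of ties of order two will be used through the next two lemmas.

**LEMMA 2.4.** *Let $\tau(\mathcal E)>2$ and $p^T\mathcal Ev=0$. Then each $H\in\mathcal E$ is a sum $H'+H''$ of elements of $\mathcal E$ with $H'v=0$ and $p^TH''=0$.*

*Proof.* Otherwise some nonzero linear functional on $\mathcal E$ vanishes both on $\{E\mid Ev=0\}$ and on $\{E\mid p^TE=0\}$. It can be written both as $q^TEv$ and as $p^TEw$, for suitable vectors $q,w$. Then $Y=(q,p)$ and $X=(v,-w)$ form a tie of order two. ∎

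**LEMMA 2.5.** *If $\tau(\mathcal E)>2$, there are only finitely many subspaces of the form $K(p)=\{v\mid p^T\mathcal Ev=0\}$.*

*Proof.* Each set on which $\dim K(p)$ has a given value is semialgebraic. It is therefore a finite union of connected smooth manifolds [Bochnak, Coste and Roy (1998), Chap. 2]. Along a smooth curve $p(t)$ in one of these, choose locally a smooth basis of $K(p(t))$. For a basis vector $v(t)$, differentiation gives
$$\dot p^TEv+p^TE\dot v=0\qquad(E\in\mathcal E).$$
Since $Y=(\dot p,p)$ and $X=(v,\dot v)$ do not form a tie, both terms vanish, and $\dot v\in K(p)$. A moving basis whose derivatives lie in its own span has constant span. Thus $K(p)$ is constant on each manifold. ∎

## 3. Examples, and the need for restricting $\mathcal E$

Suppose first that $\tau(\mathcal E)=2$. One block of type $\mathcal E$ then allows us to impose on four scalar unknowns the equations
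$$y=az+bw,\qquad u=aw,\tag{3.1}$$
where $a$ and $b$ are linear functions of $E\in\mathcal E$. We fix $E^\circ$ with $a(E^\circ)=1$, and assume nothing about $b$. The reduction in the next proof follows the use of maximum cuts in [Poljak and Rohn (1993)] and [Nemirovskii (1993)].

**PROPOSITION 3.2.** *Let $\tau(\mathcal E)=2$. There is a stable system of type $\mathcal E$ that satisfies* (1.1) *for $\Delta''=0$, but violates* (R) *and is not Lipschitz stable. Deciding stability for systems of type $\mathcal E$ is coNP-hard.*

*Proof.* Adjoin to (3.1) the conditions
$$w=y,\qquad u\ge0,\qquad z=x-a',\qquad 0\le x\le1,$$
where $a'=a(E')$ comes from a second block. The equations give
$$y=w=\frac{a(x-a')}{1-b},\qquad u=\frac{a^2(x-a')}{1-b}.$$
For small perturbations, $x$ thus ranges over $[a',1]$ if $a\ne0$ and $a'>0$, and over $[0,1]$ otherwise. This proves (1.1) for $\Delta''=0$. Fixing a small $a'>0$ and comparing $E=0$ with $E=tE^\circ$, as $t\to0$, shows that (1.1) fails in general. The hidden equalities are the four equations and $u\ge0$. Their coefficient matrix has rank $4$ when unperturbed and rank $5$ when $a\neq0$, so (R) fails.

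Next take a simple graph on $r$ vertices and an integer $\nu$. Deciding whether some cut has at least $\nu$ edges is NP-complete [Garey and Johnson (1979)]. Let $C$ be the identity plus the Laplacian of the graph. Its eigenvalues lie in $[1,\kappa]$, where $\kappa=r+1$. Put $\gamma=r+4\nu-2$ and $\eta=1/(4r\kappa^2)$. For a sign vector $s$, the number $s^TCs$ is $r$ plus four times the size of the corresponding cut. If a large cut exists, then $s^TCs\ge\gamma+2$ for some sign vector. If not, convexity gives $s^TCs\le\gamma-2$ throughout $[-1,1]^r$.

Take independent copies of (3.1) indexed by $0,\dots,r$, and regard $a,b,y,z,u,w$ as vectors. Impose $z_0=1$ and $z_j=1+\eta s_j$ with $s\in[-1,1]^r$, together with
$$\sum_ju_j\ge0,\qquad w=Ay,\qquad A=\begin{pmatrix}\gamma&(2/\eta)\mathbf 1^T\\-(2/\eta)\mathbf 1&C^{-1}\end{pmatrix}.$$
For small $\Delta$, the equations determine $y,w,u$ from $s$, and these vectors are $O(\|\Delta\|)$. The inequality $\sum u_j\ge0$ becomes
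$$a^TA\,(\mathrm{Id}-\operatorname{diag}(b)A)^{-1}\operatorname{diag}(z)\,a\ge0.\tag{3.3}$$
Write $a=(a_0,\alpha)$ and $h=\alpha+a_0Cs$. Up to an error $O(\|b\|\,|a|^2)$, uniformly in $s$, the left side of (3.3) equals
$$(\gamma-s^TCs)a_0^2+h^TC^{-1}h+\eta\,\alpha^TC^{-1}\operatorname{diag}(s)\alpha.\tag{3.4}$$
The middle term is at least $|h|^2/\kappa$. The last is bounded in absolute value by
$$\eta|\alpha|^2\le\eta\,(2|h|^2+2r\kappa^2a_0^2)\le\frac{|h|^2}{2\kappa}+\frac{a_0^2}2 .$$

If there is no large cut, (3.4) is a positive definite form in $a$, uniformly in $s$. Then (3.3) holds on the whole cube for all small $\Delta$, and the system is stable.

If $s^\circ$ represents a large cut, (3.4) is negative at $s=s^\circ$ and $a=a^\circ=(1,-Cs^\circ)$. Take $E_j=ta_j^\circ E^\circ$. For all small $t\neq0$, (3.3) fails in a fixed neighborhood of $s^\circ$. The corresponding point of $S$ is not persistent. ∎

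Now suppose only that $\tau(\mathcal E)=k<\infty$. Let $T=Y^TEX$ be a tie of least order, with diagonal $d_1,\dots,d_k$. No $d_i$ is identically zero, since its row and column could then be deleted. No proper subset of the $d_i$ is linearly dependent, since scaling the rows of a principal submatrix would then give a shorter tie. Hence the diagonal ranges over the whole hyperplane $\sum d_i=0$. The set $\{i\mid d_i>0\}$ is thus always a proper subset of $\{1,\dots,k\}$, and every proper subset occurs for arbitrarily small $E$.

Consider a directed multigraph whose arcs are partitioned into ordered *groups* of $k$ arcs with distinct tails. Give each node $v$ an unknown $x_v\in[0,1]$. Give each group $t_1\to h_1,\dots,t_k\to h_k$ its own block $T$ and the inequalities
$$d_i\,x_{t_i}+\sum_{j>i}\Big(\frac1{2k}+T_{ij}\Big)x_{t_j}\le x_{h_i},\qquad i=1,\dots,k.\tag{3.5}$$
Call the $i$th arc *open* if $d_i>0$. Call the pairs $t_j\to h_i$ with $j>i$ *return arcs*. A set of nodes is *closed* if no open arc or return arc leaves it. When all blocks satisfy $\|T\|<1/(2k)$, we have two facts.

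(i) If a solution is positive at the tail of an open arc, it is positive at the head. Indeed, the sum over $j>i$ in (3.5) is nonnegative.

(ii) The indicator vector of a closed set satisfies (3.5). The left side is always at most $1$, and it is nonpositive if $h_i$ is outside the set.

The second half of the next proof adapts the forbidden-pairs construction of [Gabow, Maheshwari and Osterweil (1976)].

**PROPOSITION 3.6.** *Let $\tau(\mathcal E)<\infty$. There is a locally solvable system of type $\mathcal E$, with uniformly bounded solution sets, that has no persistent point. Deciding local solvability for systems of type $\mathcal E$ is coNP-hard, even when $S$ is nonempty and bounded.*

*Proof.* Take two paths of $k$ arcs, from sources $\sigma$ and $\sigma'$ to a common sink $\omega$, and otherwise disjoint. Group the first arc of each path with arcs $2,\dots,k$ of the other. Add the equations $x_\sigma+x_{\sigma'}=1$ and $x_\omega=0$.

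If the first arc of a path is not open, its source alone is a closed set, and (ii) gives a solution. If both first arcs are open, each path has a later arc that is not open. In that case take $\sigma$ together with the interior nodes of each path that precede its first non-open arc. Return arcs either end at the first interior node of a path or stay among the interior nodes of one path without advancing. This set is therefore closed, and it again gives a solution. The system is locally solvable.

On the other hand, an arbitrarily small perturbation can open the whole of either path. By (i), one choice forces $x_\sigma=0$ and the other forces $x_\sigma=1$. No point is persistent.

Now take a Boolean formula in conjunctive normal form. We may assume that each variable occurs both negated and unnegated. Create one group for each occurrence of a literal, and join $\sigma$ to $\omega$ by the following stages in series.

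1. For each variable, take two parallel paths, one for each truth value. The path for a value consists of the first arcs of the occurrences which that value makes false.
2. For $i=2,\dots,k-1$ in turn, make the $i$th arc of each group a stage by itself.
3. For each clause, take in parallel the last arcs of its occurrences.

Require $x_\sigma=1$ and $x_\omega=0$. For $\Delta=0$ the set $\{\sigma\}$ is closed, so $S\ne\emptyset$.

Given a satisfying assignment, open arcs $1,\dots,k-1$ for false occurrences and arcs $2,\dots,k$ for true ones. There is then an open path from $\sigma$ to $\omega$, and $S(\Delta)=\emptyset$ by (i).

Conversely, suppose that every stage can be crossed by open arcs. Choose an open path for each variable, thereby fixing an assignment. Each clause has an occurrence whose arcs $2,\dots,k$ are open. Its first arc is not open, and so is not on the chosen path. That occurrence is true, and the formula is satisfied.

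For an unsatisfiable formula and any small $\Delta$, some stage therefore cannot be crossed. Take all nodes of the earlier stages, together with the nodes of this stage reachable from its entrance by open arcs. Each return arc leads to a node of an earlier stage, so this set is closed. By (ii), $S(\Delta)\neq\emptyset$. Thus local solvability is equivalent to unsatisfiability. ∎

## 4. The main results

In Proposition 3.2, a tie of order two produced the square $a^2$, which changed the rank without violating an inequality. One might expect longer ties to produce other functions of constant sign. Our first lemma shows that they cannot.

**LEMMA 4.1.** *Let $\tau(\mathcal E)>2$, let $L$ be a matrix, and let $p,v$ be vectors. Suppose that*
$$\varphi(E)=p^TE\,(\mathrm{Id}-LE)^{-1}v\le0$$
*for all small $E\in\mathcal E$. Then $p^TH_1LH_2\cdots LH_kv=0$ for every $k\ge1$ and all $H_1,\dots,H_k\in\mathcal E$.*

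*Proof.* Let $\Omega$ be an open ball about $0$ in $\mathcal E$ on which $\varphi$ is defined and nonpositive. Let $\Omega_0$ be the set of zeros of $\varphi$ in $\Omega$. For $E\in\Omega$ put
$$p_E^T=p^T(\mathrm{Id}-EL)^{-1},\qquad v_E=(\mathrm{Id}-LE)^{-1}v,\qquad L_E=L(\mathrm{Id}-EL)^{-1}.$$
The derivatives of $\varphi$ and $p_E^T$ in the direction $H$ are $p_E^THv_E$ and $p_E^THL_E$, respectively. Define
$$\Phi_k(E;H_1,\dots,H_k)=p_E^TH_1L_EH_2\cdots L_EH_kv_E .$$
We show by induction that $\Phi_k(E;\cdot)=0$ for *every* $E\in\Omega_0$. The case $E=0$ is the lemma.

Each point of $\Omega_0$ is a local maximum of $\varphi$, so the derivative vanishes there. This is the case $k=1$.

Assume the assertion for $k$, and fix $E\in\Omega_0$ and $H_0,\dots,H_k\in\mathcal E$. Put $w=L_EH_2\cdots L_EH_kv_E$, with $w=v_E$ if $k=1$. We must show that
$$(p_E^TH_0)\,L_E\,(H_1w)=0.$$
Since $p_E^T\mathcal Ev_E=0$, Lemma 2.4 lets us assume that $H_0v_E=0$, without changing $p_E^TH_0$. The induction hypothesis gives $p_E^T\mathcal Ew=0$. The same lemma therefore lets us assume that $p_E^TH_1=0$, without changing $H_1w$.

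From $H_0v_E=0$ we get $v_{E+tH_0}=v_E$ for small $t$. Hence
$$\varphi(E+tH_0)=p^T(E+tH_0)v_E=\varphi(E)=0.$$
Thus $E+tH_0\in\Omega_0$, and $\Phi_k(E+tH_0;H_1,\dots,H_k)=0$ for small $t$. Differentiate this identity at $t=0$. The first factor contributes $p_E^TH_0L_EH_1w$. Every other term begins with $p_E^TH_1$ and vanishes. This completes the induction. ∎

**THEOREM 4.2.** *Let $\tau(\mathcal E)>2$, and consider a system of type $\mathcal E$ with $S\ne\emptyset$. Put $N=M_I$ and $\mathcal F_I=\{\Delta_I\mid\Delta\in\mathcal F\}$. Let $W$ be the smallest subspace that contains $\ker N$ and is invariant under $N^{\#}H$ for all $H\in\mathcal F_I$. The following are equivalent, and can be tested in polynomial time.*

(a) *The system is stable.*

(b) *Condition* (R) *holds.*

(c) *The system is Lipschitz stable.*

(d) $\operatorname{rank}(N+\Delta_I)=\operatorname{rank}N$ *for all small admissible $\Delta$.*

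(e) $\mathcal F_IW\subset\operatorname{range}N$.

*If instead $\tau(\mathcal E)=2$, then for systems of type $\mathcal E$ condition* (a) *implies neither* (b) *nor* (c), *and testing* (a) *is coNP-hard.*

*Proof.* The last assertion is Proposition 3.2. By Lemma 2.2, (d) implies (b) and (c). Each of these implies (a), the first by Daniel's theorem. It remains to prove that (a) implies (e) and that (e) implies (d). We may assume $I\neq\emptyset$, since otherwise (d) and (e) are trivial.

Assume (a). Let $p$ be any positive vector with $p^TN=0$. Put $L=-N^{\#}$, and let $\Pi=\mathrm{Id}-N^{\#}N$ be the orthogonal projector onto $\ker N$. For small admissible $\Delta$, write
$$F(\Delta)=\Delta_I(\mathrm{Id}-L\Delta_I)^{-1}.$$
If $x\in S(\Delta)$, then $y=(N+\Delta_I)\hat x\le0$. Multiplication by $N^{\#}$ gives $(\mathrm{Id}-L\Delta_I)\hat x=\Pi\hat x-Ly$. Consequently
$$p^Ty=p^T\Delta_I\hat x=p^TF(\Delta)(\Pi\hat x-Ly).$$
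For small $\Delta$ the row vector $p^T+p^TF(\Delta)L$ is positive, and so
$$p^TF(\Delta)\,\Pi\hat x=\big(p^T+p^TF(\Delta)L\big)y\le0\qquad\text{for all }x\in S(\Delta).\tag{4.3}$$

By Proposition 2.1, choose $x_1,\dots,x_r\in S$ such that the $\hat x_j$ form a basis of $\ker N$. Let $v$ be any combination of the $\hat x_j$ with positive coefficients. Stability provides points $x_j(\Delta)\in S(\Delta)$ that tend to $x_j$. For all small $\Delta$, the vectors $\Pi\hat x_j(\Delta)$ form a basis of $\ker N$ in which $v$ still has positive coefficients. Thus (4.3) gives $p^TF(\Delta)v\le0$.

Every small element of $\mathcal F_I$ comes from a small $\Delta$, and $\tau(\mathcal F_I)>2$ by Proposition 2.3. Lemma 4.1 therefore yields
$$p^TH_1LH_2\cdots LH_kv=0\qquad(k\ge1,\ H_i\in\mathcal F_I).$$
The vectors $p$ and $v$ that we have allowed fill nonempty open subsets of $\ker N^T$ and $\ker N$. By linearity the identity holds on these whole spaces. Since $W$ is spanned by $\ker N$ and the vectors $LH_2\cdots LH_kv$ with $v\in\ker N$, we obtain (e).

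Assume (e). For $H\in\mathcal F_I$ and $w\in W$ we have $Hw=NN^{\#}Hw\in NW$. Thus $N+H$ maps $W$ into $NW$, whose dimension is $\dim W-\dim\ker N$. It follows that $\operatorname{rank}(N+H)\le\operatorname{rank}N$. Small perturbations cannot lower the rank, so (d) holds.

Finally, $I$ is found by linear programming. Starting from a basis of $\ker N$, we obtain a basis of $W$ by repeatedly applying the matrices $N^{\#}H$, with $H$ in a basis of $\mathcal F_I$, and retaining independent vectors. Each retained vector involves at most $n+1$ such factors and so has polynomial size. Hence (e) can be tested in polynomial time. ∎

We next determine what remains of $S$ when stability fails. Adjoin to the system the unperturbed inequality $0\le1$, so that $Mz\le0$ implies $z_{n+1}\ge0$. The following procedure is modeled on facial reduction [Borwein and Wolkowicz (1981)].

Start with $V_0=\mathbb R^{n+1}$. As long as possible, choose $p_i$ and define $V_i$ by
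$$p_i\ge0,\quad p_i^TMV_{i-1}=0,\quad p_i^T\mathcal FV_{i-1}\ne0,\qquad V_i=\{v\in V_{i-1}\mid p_i^T\mathcal Fv=0\}.\tag{4.4}$$
The dimension drops at each step, so the procedure ends with some $V=V_k$, where $k\le n+1$. Put
$$S_V(\Delta)=\{x\in S(\Delta)\mid\hat x\in V\},\qquad S_V=S_V(0).$$
In the absence of ties, any inequality implied by the reduced system can be forced on the original one by an arbitrarily small perturbation.

**LEMMA 4.5.** *Let $\tau(\mathcal F)=\infty$. Suppose that $\ell^Tz\le0$ for all $z\in V$ with $Mz\le0$. Then there are arbitrarily small admissible $\Delta$ such that $\ell^T\hat x\le0$ throughout $S(\Delta)$.*

*Proof.* Farkas's lemma gives $p_{k+1}\ge0$ such that $\ell^T-p_{k+1}^TM$ vanishes on $V_k$. Define $V_{k+1}$ by the last formula in (4.4). For $1\le i\le k+1$, let $Z_i$ be a complement of $V_i$ in $V_{i-1}$. Then $p_j^T\mathcal FZ_i=0$ for $j<i$.

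We claim that the linear map
$$\Theta_0:\mathcal F\to\bigoplus_iZ_i^*,\qquad \Theta_0\Delta=\big(p_i^T\Delta|_{Z_i}\big)_i ,$$
is onto. Otherwise there are $z_i\in Z_i$, not all zero, such that $\sum_ip_i^T\Delta z_i=0$ on $\mathcal F$. The matrix $(p_j^T\Delta z_i)_{j,i}$ is then lower triangular and traceless. If $z_i\ne0$, then $z_i\in V_{i-1}\setminus V_i$, so the $i$th diagonal entry is not identically zero. Reversing the order of the indices gives a tie, contrary to hypothesis.

For $t>0$ put
$$p(t)=\sum_{j=1}^{k+1}t^{j-1}p_j\ge0,\qquad \Theta_t\Delta=\big(t^{1-i}p(t)^T\Delta|_{Z_i}\big)_i .$$
The terms with $j<i$ vanish on $Z_i$, so $\Theta_t=\Theta_0+O(t)$. For small $t$, the maps $\Theta_t$ therefore have uniformly bounded right inverses.

Now consider the linear form
$$h(t)^T=t^k\ell^T-p(t)^TM=-\sum_{j=1}^kt^{j-1}p_j^TM+t^k(\ell^T-p_{k+1}^TM).$$
For $1\le j\le k+1$, the coefficient of $t^{j-1}$ vanishes on $V_{j-1}$. Hence $h(t)^T$ vanishes on $V_k$, and its restriction to $Z_i$ is $O(t^i)$. We can thus choose $\Delta=O(t)$ in $\mathcal F$ so that $p(t)^T\Delta$ and $h(t)^T$ agree on every $Z_i$. Both vanish on $V_{k+1}$, so they agree everywhere. This says that
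$$p(t)^T(M+\Delta)=t^k\ell^T,$$
and the conclusion follows from $p(t)\ge0$. ∎

**THEOREM 4.6.** *Let $\tau(\mathcal E)=\infty$. For every system of type $\mathcal E$, the subspace $V$ can be computed in polynomial time, and the following hold.*

(a) *The set of persistent points is the polyhedron $S_V$.*

(b) *The system is locally solvable if and only if $S_V\ne\emptyset$. In that case the system defining $S_V(\Delta)$ satisfies* (R) *and is Lipschitz stable.*

(c) *For every vector $f$, with the convention $\inf\emptyset=+\infty$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{\Delta\in\mathcal F,\ \|\Delta\|\le\varepsilon}\ \inf_{x\in S(\Delta)}f^Tx=\inf_{x\in S_V}f^Tx .$$

*If instead $\tau(\mathcal E)<\infty$, then some locally solvable system of type $\mathcal E$ has no persistent point, and testing local solvability is coNP-hard.*

*Proof.* The last assertion is Proposition 3.6.

If $S_V=\emptyset$, then $z_{n+1}\le0$ for all $z\in V$ with $Mz\le0$. Lemma 4.5 gives arbitrarily small $\Delta$ with $S(\Delta)=\emptyset$, and (a)–(c) follow.

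Suppose that $S_V\ne\emptyset$. Adjoin the equations of $V$ to the system, without perturbations. Let $J$ index the original rows that are tight throughout $S_V$. Proposition 2.1, applied to the enlarged system, gives $p\ge0$ with support $J$ and $p^TMV=0$.

Let $q$ be any vector supported in $J$ with $q^TMV=0$. For large $s$, both $q+sp$ and $sp$ are nonnegative. Since the procedure (4.4) has ended, both annihilate $\mathcal FV$, and hence so does $q$. Thus every linear relation among the rows of $M_J|_V$ survives perturbation. The rank of $(M+\Delta)_J|_V$ is consequently constant for small admissible $\Delta$. The hidden equalities of the enlarged system have this rank plus the codimension of $V$. Lemma 2.2 now proves (b), and shows that $S_V\subset S_*$.

For the reverse inclusion, apply Lemma 4.5 to each $\ell$ orthogonal to $V$. A persistent point satisfies $\ell^T\hat x\le0$ for all such $\ell$, and so $\hat x\in V$. This proves (a).

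Persistence of the points of $S_V$ gives the inequality $\le$ in (c). Conversely, suppose that $f^Tx\ge\gamma$ on $S_V$, and put $\ell^T=(-f^T,\gamma)$. Fix $x\in S_V$. If $z\in V$ and $Mz\le0$, then for $t>0$ the vector $z+t\hat x$ is a positive multiple of some $\hat x'$ with $x'\in S_V$. Letting $t\to0$ gives $\ell^Tz\le0$. By Lemma 4.5, every supremum in (c) is at least $\gamma$.

It remains to bound the work. A vector $p_i$ as in (4.4) can be found, or shown not to exist, by polynomially many linear programs. One imposes $p_i^THv=\pm1$, with $H$ and $v$ running through bases of $\mathcal F$ and $V_{i-1}$. We must also check that the numbers do not grow from step to step. By (1.2),
$$V_i=\{v\mid Q_jv\in K_{ij}\text{ for all }j\},\qquad K_{ij}=\bigcap_{l\le i}K(P_j^Tp_l).$$
The $K_{ij}$ are defined over our number field, and by Lemma 2.5 they belong to a finite collection depending only on $\mathcal E$. The reduced echelon bases of all the $V_i$ therefore have size bounded by one polynomial in the size of the input. Using these bases at every step gives a polynomial algorithm. ∎

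One of Daniel's motives was to compare the minimum of a function over the original and the perturbed sets. We finish with this question for a linear program $\min\{f^Tx\mid Gx\le g\}$ with finite value. Its dual is $\max\{-g^Ty\mid y\ge0,\ G^Ty+f=0\}$. We call the program of type $\mathcal E$ if the matrix formed by $M$ and the row $(f^T,0)$ is perturbed as in (1.2). A perturbation of the corner entry adds a constant to the objective.

**COROLLARY 4.7.** *Let $\tau(\mathcal E)=\infty$. The optimal value of such a program is continuous at $\Delta=0$ if and only if some optimal solution is persistent for the primal constraints and some dual optimal solution is persistent for the dual constraints. In that case the value changes by $O(\|\Delta\|)$. Continuity can be tested in polynomial time. If $\tau(\mathcal E)<\infty$, testing it is coNP-hard.*

*Proof.* The dual is of type $\mathcal E^T$, so Theorem 4.6 applies to both programs. If persistent optimal solutions exist, there are perturbed feasible points within $O(\|\Delta\|)$ of them. Weak duality then gives the estimate.

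Conversely, suppose that the value is continuous. Adjoin an unknown $\xi$ and require the perturbed objective to be at most $\xi$. The persistent points of this system are the pairs $(x,\xi)$ with $x\in S_*$ and $\xi\ge f^Tx$. Theorem 4.6(c) shows that the minimum of $f^Tx$ over the polyhedron $S_*$ equals the unperturbed value. Since the nearby values are finite, they equal the dual values, and the same argument applies to the dual.

The test consists of computing the two persistent polyhedra and optimizing over them. For hardness, use the systems of Proposition 3.6 with the unperturbed objective zero. Their value is continuous exactly when they are locally solvable. ∎

Our results classify structures and leave some matters open. We have not given an efficient way of computing $\tau$ for an arbitrary space, nor estimated the constants in (1.1). When a structure has ties, particular systems of that type may still behave well. The implication from (e) to (c) in Theorem 4.2 and the inclusion $S_V\subset S_*$ were proved without any assumption on $\tau$, so they remain available as sufficient tests.
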